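\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\newcommand\E{\mathbb{E}}
\newcommand\cR{\mathcal{R}}
\newcommand\cF{\mathcal{F}}
\newcommand\cX{\mathcal{X}}
\newcommand\cY{\mathcal{Y}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\cD{\mathcal{D}}

\title{A characterization of softmax learnability with \\ arbitrarily many responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A softmax policy draws a response with probability proportional to the exponential of a reward. We determine for which reward classes such a policy can be learned from its samples, when neither the number of responses nor the range of the rewards is bounded. The obstacle is the partition function, which can make the policies arbitrarily more complex than the rewards. We show that learning is possible on all weighted slates of responses if and only if it is possible on slates of two, and that this happens exactly when the pairwise reward differences have finite fat-shattering dimension at every scale. If the differences have pseudo-dimension $d$, we obtain squared Hellinger error $O(d\log(en/d)/n)$ from $n$ samples. This rate is optimal in the worst case, holds on arbitrary response spaces, and is robust to misspecification. In contrast, maximum likelihood, Bayesian averaging and every other learner that outputs a mixture of the policies can require arbitrarily many samples with $d\le2$. Our learner follows an idea of Hanneke, Wang and Xu: it learns a pairwise comparator and runs a tournament at test time. As an application, we extend precision and recall learning from finite classes to all VC classes.
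\end{abstract}

\section{Introduction}
The softmax rule, which draws a response with probability proportional to the exponential of its reward, is the standard way to turn a score into a distribution. It is the logit model of discrete choice \cite{Luc59,McF74}, it defines conditional energy-based models \cite{MC18}, and it is the solution of KL-regularized reward maximization for language models \cite{RSM23}. In each of these settings one fixes a class of rewards, sees one response for each training prompt, and wants to know the distribution of responses on a new prompt. The number of possible responses is often exponential or infinite.

The general theory of conditional density estimation, however, measures the complexity of the \emph{normalized} probabilities, through their metric entropy \cite{BFR23} or their VC-subgraph dimension \cite{BBS17,BB18}. The normalizing constant varies with the prompt and involves all responses at once, and neither quantity is bounded in terms of a dimension of the rewards. Beyond this theory, some extreme cases are understood. With two responses, the problem is that of learning probabilistic concepts \cite{KS94,ABCH97}. At zero temperature and with linear rewards, the dependence on the number of responses was removed in \cite{DS14}. For responses drawn uniformly from an unknown set of correct answers, \cite{CMMS24} treated finite classes and left infinite classes open, remarking that a VC-style dimension might not exist. These cases lead to the following question.

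\begin{question}\label{q:main}
Which reward classes have softmax policies that can be learned from a number of samples independent of the number of responses?
\end{question}

We answer Question~\ref{q:main} using an idea that Hanneke, Wang and Xu \cite{HWX26} introduced for a different task. To select one good response from a slate, they do not estimate the reward. They learn a comparator for pairs of responses, and run a tournament at test time. Comparisons are well suited to our problem, because the partition function cancels in the odds of two responses. Two difficulties remain. The analysis of \cite{HWX26} takes a union bound over the pairs in a slate, which we cannot afford. Moreover, we have to recover a whole distribution from one random response per prompt, and no comparison is ever observed.

Our contributions are the following. We define the comparison dimension of a reward class, and prove that its finiteness at every scale characterizes learnability (Theorem~\ref{thm:char}). For classes with finite dimension at scale zero, we determine the optimal rate up to a universal constant (Theorem~\ref{thm:rate}). To our knowledge, no bound in terms of this dimension alone was previously known. We also show that every VC class is learnable in the model of \cite{CMMS24} (Corollary~\ref{cor:pr}). The main new tools are an inequality that bounds a normalized likelihood ratio by comparisons among three responses, and a tournament whose contestants are distributions.

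\section{Preliminaries}\label{sec:prelim}
Let $\cX$ be a set of prompts, $\cY$ a set of responses, and $\cR\subseteq\mathbb{R}^{\cX\times\cY}$ a nonempty reward class. A \emph{slate} is a nonzero finite measure $\mu$ on $\cY$ with finite support, and an \emph{instance} is a pair $z=(x,\mu)$. The softmax policy of $r\in\cR$ is
\[
\pi_r(y|z)=\frac{\mu(y)\,e^{r(x,y)}}{\sum_{y'}\mu(y')\,e^{r(x,y')}} .
\]
For example, $\mu$ may be the counting measure on a list of candidates, or a reference policy. The learner receives $n$ i.i.d.\ examples $(Z_i,Y_i)$, where $Z_i$ has an unknown distribution $\cD$, and outputs a policy. For densities $p,q$ let $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2=1-\int\sqrt{pq}$. For policies or conditional densities, write
\[
h_z(f,g)=h\big(f(\cdot|z),g(\cdot|z)\big),\qquad H^2(f,g)=\E_{Z\sim\cD}\,h_Z^2(f,g).
\]
Both $h$ and $H$ satisfy the triangle inequality, and total variation distance is at most $\sqrt2\,h$. Logarithms are natural, and $c,C$ denote positive universal constants.

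\begin{definition}[\textbf{Softmax learnability}]
The class $\cR$ is \underline{softmax learnable} if for all $\epsilon,\delta\in(0,1)$ there are a sample size $n$ and a learner with the following property. For every $\cD$ and every $r^*\in\cR$, if $Y_i\sim\pi_{r^*}(\cdot|Z_i)$, then the output $\hat\pi$ satisfies $H^2(\hat\pi,\pi_{r^*})\le\epsilon$ with probability at least $1-\delta$. It is \underline{learnable on pairs} if this is required only for $\cD$ supported on slates of two responses.
\end{definition}

Our upper bound holds in a wider setting, which allows continuous responses and vanishing densities.

\begin{definition}[\textbf{Model}]
Let $\cZ$ be a set of instances, with a known $\sigma$-finite measure $\mu_z$ on $\cY$ for each $z\in\cZ$. A \underline{model} is a nonempty family $\cF$ of conditional densities $f(\cdot|z)$ with respect to $\mu_z$. Each $f$ comes with a \underline{comparator} $\Delta_f:\cZ\times\cY\times\cY\to[-\infty,\infty]$ such that $\Delta_f(z,y,y')=-\Delta_f(z,y',y)$ and
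\[
\Delta_f(z,y,y')=\log\frac{f(y|z)}{f(y'|z)}\qquad\text{whenever } f(y|z)+f(y'|z)>0 .
\]
\end{definition}

A reward class is the model with densities $e^{r(x,y)}/\int e^{r(x,\cdot)}d\mu$ and comparators $r(x,y)-r(x,y')$.

\begin{remark}
To avoid measurability questions, we take all classes to be countable, with a fixed enumeration, and all densities, comparators and kernels to be jointly measurable. The upper bounds extend to any class with a countable subclass that is dense for $H$ under every $\cD$, by running the learner on the subclass.
\end{remark}

\subsection{Main results}

\begin{definition}[\textbf{Comparison dimension}]
Fix $\gamma\ge0$. A \underline{test} is a tuple $(z,y,y',b)$ with $b\in\mathbb{R}$. A hypothesis $f\in\cF$ labels it $1$ if $\Delta_f(z,y,y')>b+\gamma$, labels it $0$ if $\Delta_f(z,y,y')\le b$, and labels it $*$ otherwise. The \underline{comparison dimension} $d_\gamma(\cF)$ is the supremum of all $d$ for which some $d$ tests receive every labeling in $\{0,1\}^d$.
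\end{definition}

Thus $d_0$ is the pseudo-dimension of the comparators. For $\gamma>0$, $d_\gamma$ is their fat-shattering dimension, up to the convention for the scale.

\begin{theorem}\label{thm:char}
The following are equivalent: (i) $\cR$ is softmax learnable; (ii) $\cR$ is learnable on pairs; (iii) $d_\gamma(\cR)<\infty$ for every $\gamma>0$.
\end{theorem}

\begin{theorem}\label{thm:rate}
Let $\cF$ be a model with $d_0(\cF)\le d$, where $1\le d\le n$. There is a learner such that, for every $\cD$, every true conditional density $s$ (not necessarily in $\cF$) and every $\delta\in(0,1)$, its output $\bar f$ satisfies
\[
H^2(s,\bar f)\le C\left(\inf_{f\in\cF}H^2(s,f)+\frac{d\log(en/d)+\log(1/\delta)}{n}\right)
\]
with probability at least $1-\delta$. Conversely, for each $d\ge1$ there is a reward class with $d_0=d$ on which, for all $n\ge d$, every learner has expected error at least $c\,d\log(en/d)/n$ for some $\cD$ and some target in the class.
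\end{theorem}

For instance, let $r(x,y)$ be a ReLU network with $W\ge2$ parameters and $L$ layers. Tests are then computed by a network with $O(W)$ parameters and $O(L)$ layers, so $d_0=O(WL\log W)$ by \cite{BHLM19}. Theorem~\ref{thm:rate} applies with no bound on the weights, the inputs or the slates.

In \emph{precision and recall learning} \cite{CMMS24}, a hypothesis $A$ assigns to each $x$ a finite nonempty subset of a countable set $\cY$. Each example consists of $X\sim\cD$ and one uniformly random element of $A^*(X)$, for an unknown target $A^*$. The loss is the average of the precision and recall losses,
\[
\ell(A)=\frac12\,\E_X\left[\frac{|A(X)\setminus A^*(X)|}{|A(X)|}+\frac{|A^*(X)\setminus A(X)|}{|A^*(X)|}\right].
\]

\begin{corollary}\label{cor:pr}
Suppose that the sets $\{(x,y):y\in A(x)\}$, $A\in\mathcal{H}$, have VC dimension at most $d$, where $1\le d\le n$. There is a learner whose output satisfies, for every $\cD$ and $A^*$, with probability at least $1-\delta$,
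\[
\ell(\hat A)\le C\left(\inf_{A\in\mathcal{H}}\ell(A)+\frac{d\log(en/d)+\log(1/\delta)}{n}\right).
\]
\end{corollary}

\section{Related works}
\paragraph{Selection by comparisons.}
The plan of learning a partial comparison class and running a tournament at test time comes from \cite{HWX26}, where it characterizes the selection of a response with binary reward $1$. The follow-up \cite{LZS26} weakens the feedback to one reward bit, treats real-valued rewards, and uses the pseudo-dimension of score differences. Both works output one response. They do not estimate a distribution.

\paragraph{Conditional density estimation.}
The rates of \cite{BFR23} are governed by the empirical Hellinger entropy of the model. The $\rho$-estimators of \cite{BBS17,BB18} satisfy a bound of the same form as Theorem~\ref{thm:rate} when the normalized densities have VC-subgraph dimension $d$. This hypothesis was verified in \cite{BC20} for regression in one-parameter exponential families. Both complexity measures can be arbitrarily large when $d_0\le2$ (Example~\ref{ex:cantor}). We use the $\rho$-estimator of \cite{BB18} as a subroutine, and show that it remains accurate \emph{on the training instances}. The proof normalizes over a few sampled responses, as in ranking-based noise contrastive estimation \cite{MC18}, and exploits a negative quadratic term, as in \cite{LRS15}.

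\paragraph{Dimensions and large label spaces.}
The equivalence of (ii) and (iii) in Theorem~\ref{thm:char} is essentially the theory of probabilistic concepts \cite{KS94,ABCH97}. The new implication is that they give (i). For deterministic labels, learnability is characterized by the DS dimension \cite{DS14,BCD22}. For general classes of distributions \cite{LB24}, and for unboundedly many correct answers \cite{HMP26}, broad families of dimensions are known not to characterize learnability. Theorem~\ref{thm:char} is compatible with these results because it requires learning on all slates. The bounds of \cite{CMMS24} scale with $\log|\mathcal{H}|$. Corollary~\ref{cor:pr} gives a VC-type sufficient condition for the infinite classes they ask about, but not a characterization in their model.

\paragraph{Bagging.}
Montasser \cite{Mon26} and Hanneke and Shaeiri \cite{HS26} showed that bagging learns VC classes robustly against any set of perturbations, with sample complexity linear in the dimension. Our Lemma~\ref{lem:median} is the leave-one-out argument of \cite{HS26}, adapted to medians and partial classes, with the pairs of a slate in the role of perturbations. The passage to high probability follows \cite{ACSZ23}.

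\section{Examples}
The examples below separate our problem from selection and from regression, show that the learner must do more than average hypotheses, and explain the choice of loss.

\subsection{Sampling is neither selection nor regression}
\begin{example}
Let $\cX=\mathbb{N}$ and $\cY=\{0,1\}$, and let $a$ range over finitely supported binary sequences. Let $\cR_1$ consist of the rewards $r_a(x,y)=a_x$, and let $\cR_2$ consist of the rewards with $r_a(x,0)=1$ and $r_a(x,1)=a_x$.
\end{example}
The class $\cR_1$ has infinite VC dimension, but all its policies coincide and $d_0(\cR_1)=0$. The class $\cR_2$ is taken from \cite{HWX26}. Selection is trivial for it, since response $0$ is always best. But $d_{1/2}(\cR_2)=\infty$, so it is not softmax learnable.

\subsection{Likelihood and model averaging fail}
The next example is a soft version of the Cantor class in \cite{DS14}.
\begin{example}\label{ex:cantor}
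Let $k$ be a multiple of $4$ and let $\mathcal{A}$ be the family of subsets of $\cX=[k]$ of size $k/2$. Let $\cY=\mathcal{A}\cup\{\bot\}$, with the counting measure as the slate. For $A,B\in\mathcal{A}$ put $r_A(x,\bot)=0$, put $r_A(x,B)=\beta$ if $B=A$ and $x\in A$, and put $r_A(x,B)=-\beta$ otherwise.
\end{example}
A test on responses $y,y'$ gets the same label from all $r_A$ with $A\notin\{y,y'\}$. Shattering three tests requires four hypotheses for each label of the first test, so $d_0\le2$. As $\beta\to\infty$, the policy of $r_A$ tends to the point mass at $A$ for $x\in A$, and at $\bot$ for $x\notin A$. Hence, for large $\beta$, the normalized probabilities have pseudo-dimension at least $k/2$, and their empirical Hellinger entropy at a constant scale is $\Omega(k)$.

Now draw $A$ uniformly, let the prompts be uniform outside $A$, and let $n\le k/4$. In the limit all observed responses are $\bot$, and given the data each prompt lies outside $A$ with probability at least $1/3$. A mixture of the policies with weights $\lambda$ has error at least $\lambda\{B:x\in B\}/2$ at $x\notin A$. Its expected error is therefore at least $\E|B\setminus A|/k\ge1/6$, where $B\sim\lambda$. For large finite $\beta$ it is at least $1/7$. So every learner that outputs a member of the class, or a mixture of members, needs $\Omega(\log|\cY|)$ samples. Theorem~\ref{thm:rate} gives expected error $O(\log(en)/n)$ for all $k$ and $\beta$.

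\subsection{Logarithmic loss fails}
\begin{example}
Let $\cX=\{0,1\}$ and $\cY=[k]$, with the counting measure as the slate, and let $r_a(x,y)=\beta x\mathbf{1}[y=a]$ for $a\in[k]$.
\end{example}
Again $d_0\le2$. If prompt $1$ has probability $1/n$, with $n\ge2$, it is unseen with probability at least $1/4$. For uniform $a$, every learner thus has expected KL error at least $(\log k-o(1))/(4n)$ as $\beta\to\infty$. Theorem~\ref{thm:rate} therefore cannot hold for the KL divergence.

\section{Proofs of Theorems~\ref{thm:char} and~\ref{thm:rate}}
We first fit the conditional distributions at the training instances (Section~\ref{sec:fit}). We then learn a comparator by taking medians of such fits (Section~\ref{sec:median}), and turn it into a distribution by a tournament (Section~\ref{sec:tournament}). Section~\ref{sec:upper} combines these steps, and Section~\ref{sec:lower} proves the lower bounds.

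Let $\Pi_\gamma(m)$ be the least number with the following property. For any set of at most $m$ tests, there is a list of at most $\Pi_\gamma(m)$ binary labelings such that each $f\in\cF$ agrees with one of them wherever its own label is not $*$. Sauer's lemma \cite{Sau72} and its version for partial concept classes \cite{AHHM21} give, respectively,
\begin{align}
\Pi_0(m)&\le(em/d)^d\qquad\text{for } m\ge d\ge\max\{d_0,1\},\label{eq:sauer}\\
\log\Pi_\gamma(m)&\le C\max\{d_\gamma,1\}\log^2(2m).\label{eq:ahhm}
\end{align}
For the upper bound, fix $\gamma\in[0,1]$, an integer $N\ge1$ and a hypothesis $g\in\cF$. These are used only in the analysis. Let $s$ be the true conditional density, and put
\[
\Lambda=1+\log\Pi_\gamma(18nN^2)+2n(\gamma+1/N)+150\,nH^2(s,g).
\]

\subsection{Fitting the training instances}\label{sec:fit}
Let $\psi(t)=(t-1)/(t+1)$, with $\psi(\infty)=1$. For a finite multiset $S$ of examples define, with the convention $0/0=1$,
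\[
T_S(f,f')=\sum_{(z,y)\in S}\psi\left(\sqrt{f'(y|z)/f(y|z)}\right)=-T_S(f',f).
\]
The $\rho$-estimator $f_S$ is the first $f\in\cF$ for which $\sup_{f'\in\cF}T_S(f,f')$ is within $1$ of its infimum over $f$. The summands of $T_S$ involve partition functions, so $\Pi_\gamma$ does not control them. We bound them from above by quantities that depend only on comparators.

Fix $z$ and three responses $y_0,y_1,y_2$ at which $g(\cdot|z)$ is positive. For $f\in\cF$ and $j,l\in\{0,1,2\}$ put $u_{lj}=\Delta_f(z,y_l,y_j)-\Delta_g(z,y_l,y_j)$, so that $u_{lj}=-u_{jl}$ and $u_{jj}=0$. Define
\begin{equation}\label{eq:kernel}
w_j=\Big(\sum_{l=0}^2e^{u_{lj}/2}\Big)^{-1}\in[0,1],\qquad
K_j=\frac{3w_j-1}{1+w_j}\in[-1,1],\qquad
\kappa_j=K_j+\frac{K_j^2}{8}.
\end{equation}

\begin{lemma}\label{lem:three}
\textup{(a)} For every triple, $\frac13\sum_{j}e^{\kappa_j/12}\le1$.

\textup{(b)} Let $t(y)=\sqrt{f(y|z)/g(y|z)}$. Suppose that $y_1,y_2$ are random and i.i.d., with $\E\,t(y_1)\le\tau(1-\alpha)$ for some $\tau\ge1$ and $\alpha\in[0,1/2]$. Then for every fixed $y_0$,
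\[
\psi(t(y_0))+\frac{\alpha}{4}\le\E\,\kappa_0+\frac{\log\tau}{2}.
\]
\end{lemma}

\begin{proof}
(a) Let $J=\{j:w_j>0\}$. For $j,l\in J$ the number $u_{lj}$ is finite. Pairing the terms $(j,l)$ and $(l,j)$ and using the AM--GM inequality,
\[
\sum_{j\in J}w_j=\sum_{j\in J}w_j^2\sum_{l=0}^2e^{u_{lj}/2}\ge\sum_{j,l\in J}w_j^2e^{u_{lj}/2}\ge\Big(\sum_{j\in J}w_j\Big)^2 .
\]
Hence $\sum_j(3w_j-1)\le0$. By \eqref{eq:kernel},
\[
\frac34(3w_j-1)=\frac{3K_j}{3-K_j}=K_j+\frac{K_j^2}{3-K_j}\ge K_j+\frac{K_j^2}{4}.
\]
It follows that $\sum_j\kappa_j\le-\frac18\sum_jK_j^2$. Since $|\kappa_j|\le\frac98|K_j|$, and $e^v\le1+v+v^2$ for $|v|\le1$,
\[
\sum_j\big(e^{\kappa_j/12}-1\big)\le\Big(-\frac1{96}+\frac{81}{64\cdot144}\Big)\sum_jK_j^2\le0 .
\]

(b) Write $t_j=t(y_j)$, $v=t_0/\tau$, $a=\psi(v)$ and $\Phi=\E K_0$. If $t_0>0$, then $w_0=t_0/(t_0+t_1+t_2)$, and so $K_0=2t_0/(t_0+\bar t)-1$ with $\bar t=(t_1+t_2)/2$. This is convex and decreasing in $\bar t$, and Jensen's inequality gives $\Phi\ge2v/(v+1-\alpha)-1$. The same bound holds if $t_0=0$, because $\Phi\ge-1$. Therefore
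\[
\Phi-a\ge\frac{2v}{v+1-\alpha}-\frac{2v}{v+1}\ge\frac{2v\alpha}{(v+1)^2}=\frac{\alpha}{2}(1-a^2)\ge0 .
\]
Also $1-a^2=1-\Phi^2+(\Phi-a)(\Phi+a)\ge1-\Phi^2-2(\Phi-a)$. Substituting and rearranging gives $\Phi-a\ge\alpha(1-\Phi^2)/4$. Since $\alpha\le1/2$,
\[
a+\alpha/4\le\Phi+\Phi^2/8\le\E\,\kappa_0 .
\]
Finally, $\psi(e^u)=\tanh(u/2)$ is $\frac12$-Lipschitz in $u$, so $\psi(t_0)\le a+\frac12\log\tau$.
\end{proof}

\begin{lemma}\label{lem:cells}
Fix at most $n$ instances $z_i$, each with a triple as above, and let $\kappa_{ij}(f)$ be the corresponding values \eqref{eq:kernel}. Then $\cF$ can be partitioned into at most $\Pi_\gamma(18nN^2)$ cells so that $|\kappa_{ij}(f)-\kappa_{ij}(f')|\le24(\gamma+1/N)$ for all $i,j$ and all $f,f'$ in the same cell.
\end{lemma}

\begin{proof}
For each triple and each of its six ordered pairs $(y_l,y_j)$, take the tests with thresholds $b=\Delta_g(z_i,y_l,y_j)+q/N$, for integers $|q|\le N^2$. There are at most $18nN^2$ tests. Assign to each $f$ one labeling that it agrees with, from the list in the definition of $\Pi_\gamma$, and group the hypotheses by labeling.

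If $f,f'$ share a cell, then $u_{lj}(f)\le q/N$ implies $u_{lj}(f')\le q/N+\gamma$, and likewise with $f,f'$ exchanged. So $u_{lj}(f)$ and $u_{lj}(f')$ differ by at most $\gamma+1/N$ after both are clipped to $[-N,N]$. Now $w_j$ has the form $(1+e^{u/2}+e^{u'/2})^{-1}$, whose derivative in $u$ is at most $\min\{\frac18,\frac12e^{-|u|/2}\}$ in absolute value. Clipping one argument thus changes $w_j$ by at most $e^{-N/2}\le1/N$. Altogether $|w_j(f)-w_j(f')|\le4/N+(\gamma+1/N)/4$. The claim follows because $\kappa_j$ is a $5$-Lipschitz function of $w_j$.
\end{proof}

\begin{lemma}\label{lem:fit}
If $S$ consists of $m\le n$ i.i.d.\ examples $(Z_i,Y_i)$, then
\[
\E\exp\Big(\frac1{672}\sum_{i=1}^mh_{Z_i}^2(f_S,g)\Big)\le e^{\Lambda}.
\]
\end{lemma}

\begin{proof}
Condition on the instances. Write $h_i(f)=h_{Z_i}(f,g)$ and $\eta_i=h^2_{Z_i}(s,g)$, and let
\[
W=\sup_{f\in\cF}\Big(T_S(g,f)+\frac1{28}\sum_ih_i(f)^2\Big).
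\]
By the choice of $f_S$, we have $-T_S(g,f_S)=T_S(f_S,g)\le\sup_fT_S(g,f)+1\le W+1$. Hence
\begin{equation}\label{eq:W}
\frac1{28}\sum_ih_i(f_S)^2\le2W+1,\qquad\text{that is,}\qquad\frac1{672}\sum_ih_i(f_S)^2\le\frac W{12}+\frac1{24}.
\end{equation}

We next verify the hypothesis of Lemma~\ref{lem:three}(b). Fix $i$, suppress $Z_i$ from the densities, and let $G_i=\{y:g(y)>0,\ s(y)\le4g(y)\}$. Outside $G_i$ we have $g\le s/4\le(\sqrt s-\sqrt g)^2$. So the complement of $G_i$ has mass at most $8\eta_i$ under $s$, and at most $2\eta_i$ under $g$. On $G_i$, the function $t=\sqrt{f/g}$ satisfies $|s-g||t-1|\le3|\sqrt s-\sqrt g||\sqrt f-\sqrt g|$. By Cauchy--Schwarz,
\begin{align*}
\int_{G_i}s\,(t-1)&=\int_{G_i}g\,(t-1)+\int_{G_i}(s-g)(t-1)\\
&\le-h_i(f)^2+2\eta_i+6h_i(f)\sqrt{\eta_i}\ \le\ -\tfrac12h_i(f)^2+20\eta_i .
\end{align*}
Suppose that $\eta_i\le1/16$. Then $G_i$ has mass at least $1/2$ under $s$. Let $\tilde s_i$ be $s$ conditioned on $G_i$, and let $\tau_i=1+40\eta_i\le7/2$. For every $f$,
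\begin{equation}\label{eq:drift}
\E_{\tilde s_i}t\le\tau_i-h_i(f)^2/2\le\tau_i\big(1-h_i(f)^2/7\big).
\end{equation}

Let $J=\{i:\eta_i\le1/16\text{ and }Y_i\in G_i\}$. The events $i\notin J$ are independent and have probability at most $16\eta_i$. Thus
\begin{equation}\label{eq:outliers}
\E\,e^{(m-|J|)/6}\le\exp\Big(16(e^{1/6}-1)\sum_i\eta_i\Big)\le\exp\Big(3\sum_i\eta_i\Big).
\end{equation}
Given $J$, the responses $Y_i$ for $i\in J$ are independent with densities $\tilde s_i$. Complete each to a triple $(Y_i,Y_i',Y_i'')$ by two further independent draws from $\tilde s_i$, and let $\E'$ average over these draws. Apply Lemma~\ref{lem:three}(b) with \eqref{eq:drift} to the indices in $J$, and bound the contribution of each other index by $2$. This gives
\begin{equation}\label{eq:ghost}
W\le2(m-|J|)+20\sum_i\eta_i+\E'\sup_f\sum_{i\in J}\kappa_{i0}(f).
\end{equation}
Each triple is exchangeable. So the last supremum has the same law as $\sup_f\sum_{i\in J}\kappa_{ij_i}(f)$, where the $j_i$ are independent and uniform in $\{0,1,2\}$. Condition on the triples, and choose one hypothesis from each cell of Lemma~\ref{lem:cells}. For each of them, Lemma~\ref{lem:three}(a) shows that $\exp(\frac1{12}\sum_i\kappa_{ij_i})$ has mean at most $1$ over the $j_i$. Summing over the cells,
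\[
\E\Big[\exp\Big(\frac1{12}\sup_f\sum_{i\in J}\kappa_{i0}(f)\Big)\,\Big|\,J\Big]\le\Pi_\gamma(18nN^2)\,e^{2n(\gamma+1/N)}.
\]
Combining this with \eqref{eq:outliers}, \eqref{eq:ghost} and Jensen's inequality for $\E'$ yields
\[
\E\,e^{W/12}\le\Pi_\gamma(18nN^2)\exp\Big(2n(\gamma+1/N)+5\sum_i\eta_i\Big).
\]
Finally, average over the instances. The $\eta_i\in[0,1]$ are independent with mean $H^2(s,g)$, so $\E e^{5\eta_i}\le1+(e^5-1)H^2(s,g)\le e^{150H^2(s,g)}$. The lemma now follows from \eqref{eq:W}.
\end{proof}

\subsection{Learning the pairwise comparator}\label{sec:median}
By Example~\ref{ex:cantor}, $f_S$ may be poor at a new instance. We therefore take, for each pair of responses, the median of the comparators fitted on all subsets of the sample. Medians are always lower medians. The next lemma shows that at most instances, the median of the fits that omit the instance is a typical value for the fits that include it. This holds for all pairs simultaneously.

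\begin{lemma}\label{lem:median}
Let $z_1,\ldots,z_m$ be instances and let $(f_I)_{I\subseteq[m]}$ be any hypotheses. Let $I$ be a uniformly random subset of $[m]$, and let $M_i(y,y')$ be the median of $\Delta_{f_I}(z_i,y,y')$ given $i\notin I$. Then all but at most $32\log\Pi_\gamma(m)$ indices $i$ satisfy, for all $y,y'$,
\begin{equation}\label{eq:typical}
\begin{aligned}
\Pr\big(\Delta_{f_I}(z_i,y,y')\ge M_i(y,y')-\gamma\ \big|\ i\in I\big)&\ge1/4,\\
\Pr\big(\Delta_{f_I}(z_i,y,y')\le M_i(y,y')+\gamma\ \big|\ i\in I\big)&\ge1/4 .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $B$ be the set of exceptional indices. For $i\in B$ choose a violating pair, and abbreviate the corresponding quantities by $\Delta$ and $M$. Note that $\Delta$ takes finitely many values.

If the first inequality fails, choose a real $b<M-\gamma$ that is at least as large as every value of $\Delta$ below $M-\gamma$, and put $\sigma_i=1$. Otherwise the second fails. Then choose a real $b\ge M$ such that $b+\gamma$ is less than every value of $\Delta$ above $M+\gamma$, and put $\sigma_i=0$. In both cases, $f_I$ labels the test $(z_i,y,y',b)$ by $\sigma_i$ with probability at least $1/2$ given $i\notin I$, and by $1-\sigma_i$ with probability at least $3/4$ given $i\in I$.

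On these tests, assign to each $f_I$ a labeling that it agrees with, from a list of size at most $\Pi_\gamma(m)$. Let $v_i(I)=1$ if this labeling gives $\sigma_i$ to the $i$-th test, and $v_i(I)=-1$ otherwise. Let $\xi_i=1$ if $i\notin I$, and $\xi_i=-1$ otherwise. Then $\E\,\xi_iv_i(I)\ge\frac12\cdot0+\frac12\cdot\frac12=\frac14$. The $\xi_i$ are independent uniform signs, and the vector $v(I)$ takes at most $\Pi_\gamma(m)$ values. The maximal inequality for sub-Gaussian variables gives
\[
\frac{|B|}{4}\le\E\sum_{i\in B}\xi_iv_i(I)\le\sqrt{2|B|\log\Pi_\gamma(m)}.\qedhere
\]
\end{proof}

\subsection{The tournament of distributions}\label{sec:tournament}
The median comparator need not be the comparator of any distribution. At test time we look for a distribution that disagrees with it little. Fix the test instance, suppress it from the notation, and let $M:\cY\times\cY\to[-\infty,\infty]$ be measurable.

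A \emph{match} between $p,q\in\cF$ is played on two responses drawn from $\nu=(p+q)/2$. For $y,y'$ at which $\nu$ is positive, and for $\omega\in[-\infty,\infty]$, define $\theta\in[0,\pi/2]$ and the residual $\varrho_{p,q}$ by
\[
\tan\theta=e^{\omega/2}\sqrt{\frac{\nu(y')}{\nu(y)}},\qquad
\varrho_{p,q}(y,y',\omega)=\sqrt{\frac{p(y)}{\nu(y)}}\cos\theta-\sqrt{\frac{p(y')}{\nu(y')}}\sin\theta .
\]
The residual vanishes when $\omega=\Delta_p(y,y')$. The \emph{penalty} of $p$ in the match is
\[
D_M(p,q)=\E_{(Y,Y')\sim\nu\times\nu}\ \varrho_{p,q}\big(Y,Y',M(Y,Y')\big)^2 .
\]
The \emph{winner} of the tournament is the first $p\in\cF$ for which $\sup_{q\in\cF}D_M(p,q)$ is within $1/n$ of its infimum over $p$. The winner depends on the test instance. Figure~\ref{fig:alg} gives the whole procedure.

\begin{figure}[t]
\fbox{\parbox{0.96\linewidth}{
\textbf{Training:}
\begin{itemize}
\item For every $I\subseteq[n]$, compute the $\rho$-estimator $f_I$ on the examples indexed by $I$.
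\end{itemize}
\textbf{Inference} at an instance $z$\textbf{:}
\begin{itemize}
\item For each integer $t$ with $n/2<t\le n$, let $M^{(t)}(y,y')$ be the median of $\Delta_{f_I}(z,y,y')$ over $I\subseteq[t-1]$.
\item Let $\hat f_t(\cdot|z)$ be the density at $z$ of the winner of the tournament with comparator $M^{(t)}$.
\item Return the average $\bar f(\cdot|z)$ of the densities $\hat f_t(\cdot|z)$.
\end{itemize}}}
\caption{The learner analyzed in Theorem~\ref{thm:upper}.}\label{fig:alg}
\end{figure}

\begin{lemma}\label{lem:tournament}
Let $f$ be a random hypothesis such that, for all $y,y'$, each of the events $\Delta_f(y,y')\ge M(y,y')-\gamma$ and $\Delta_f(y,y')\le M(y,y')+\gamma$ has probability at least $1/4$. Then the winner $\hat p$ satisfies
\[
h^2(\hat p,g)\le128\,\E\,h^2(f,g)+2\gamma^2+2/n .
\]
\end{lemma}

\begin{proof}
We first show that two distant contestants cannot both have a small penalty:
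\begin{equation}\label{eq:match}
h^2(p,q)\le2D_M(p,q)+2D_M(q,p).
\end{equation}
Let $P=\sqrt{p/\nu}$ and $Q=\sqrt{q/\nu}$. The vectors $U=(P(y),P(y'))$ and $V=(Q(y),Q(y'))$ satisfy $|U|^2+|V|^2=4$. The residuals $\varrho_{p,q}$ and $\varrho_{q,p}$ are their coordinates along the same unit vector $(\cos\theta,-\sin\theta)$. Compute their determinant in an orthonormal basis containing this vector. Cauchy--Schwarz then gives $\det(U,V)^2\le4(\varrho_{p,q}^2+\varrho_{q,p}^2)$. On the other hand, under $\nu\times\nu$,
\[
\E\det(U,V)^2=2-2(\E_\nu PQ)^2=2-2\big(1-h^2(p,q)\big)^2\ge2h^2(p,q).
\]
This proves \eqref{eq:match}.

Next we bound the penalty of $g$ against an arbitrary $q$. Let $\nu=(g+q)/2$, fix $y,y'$, and write $\varrho(\omega)=\varrho_{g,q}(y,y',\omega)$. This function is nonincreasing. It is $\frac12$-Lipschitz on $\mathbb{R}$, because $|d\varrho/d\theta|\le2$ and $d\theta/d\omega=\frac12\sin\theta\cos\theta\le\frac14$. If $\varrho(M)\ge0$, use the event $\Delta_f\le M+\gamma$, and otherwise use the event $\Delta_f\ge M-\gamma$. On the chosen event, $|\varrho(M)|\le|\varrho(\Delta_f)|+\gamma/2$. As the event has probability at least $1/4$,
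\begin{equation}\label{eq:res}
\varrho(M)^2\le8\,\E\,\varrho(\Delta_f)^2+\gamma^2/2 .
\end{equation}
Let $F=\sqrt{f/\nu}$ and $G=\sqrt{g/\nu}$. At $\omega=\Delta_f(y,y')$ we have $F(y)\cos\theta-F(y')\sin\theta=0$, including when $f$ vanishes at one or both responses. Subtracting this identity and using Cauchy--Schwarz,
\[
\varrho(\Delta_f)^2\le\big(G(y)-F(y)\big)^2+\big(G(y')-F(y')\big)^2 .
\]
The right side has mean at most $4h^2(f,g)$ under $\nu\times\nu$. By \eqref{eq:res}, $\sup_qD_M(g,q)\le32\,\E h^2(f,g)+\gamma^2/2$. Finally, \eqref{eq:match} and the choice of the winner give $h^2(\hat p,g)\le4\sup_qD_M(g,q)+2/n$.
\end{proof}

\subsection{Upper bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every model $\cF$, every $\cD$ and $s$, and all $\gamma\in[0,1]$, integers $N\ge1$ and $\delta\in(0,1)$, the learner of Figure~\ref{fig:alg} satisfies, with probability at least $1-\delta$,
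\[
H^2(s,\bar f)\le C\left(\inf_{f\in\cF}H^2(s,f)+\gamma+\frac1N+\frac{\log\Pi_\gamma(18nN^2)+\log(3/\delta)}{n}\right).
\]
\end{theorem}

\begin{proof}
Choose $g$ with $H^2(s,g)$ within $1/n$ of the infimum. Below, $t$ ranges over the $k=\lceil n/2\rceil$ integers in $(n/2,n]$, all of which are at least $k$. For $i\le t$, let $\hat f_t^{-i}$ be defined like $\hat f_t$, with $[t]\setminus\{i\}$ in place of $[t-1]$. Put
\[
L_t=\sum_{i\le t}h^2_{Z_i}(\hat f_t^{-i},g),\qquad
A_t=2^{-t}\sum_{I\subseteq[t]}\sum_{i\in I}h^2_{Z_i}(f_I,g).
\]
Apply Lemma~\ref{lem:median} to the first $t$ instances. An exceptional index contributes at most $1$ to $L_t$. At any other index $i$, \eqref{eq:typical} allows us to apply Lemma~\ref{lem:tournament} to $f_I$ conditioned on $i\in I$. Since $\sum_i\E_I[h^2_{Z_i}(f_I,g)\mid i\in I]=2A_t$, every sample satisfies
\begin{equation}\label{eq:loo}
L_t\le32\log\Pi_\gamma(t)+256A_t+2n\gamma^2+2\le32\Lambda+256A_t .
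\end{equation}
Let $\bar A=\frac1k\sum_tA_t$. It is a convex combination of sums of the kind in Lemma~\ref{lem:fit}, so $\E e^{\bar A/672}\le e^\Lambda$ by Jensen's inequality.

Let $\ell_t=h^2_{Z_t}(\hat f_t,g)\in[0,1]$ and $E_t=H^2(\hat f_t,g)$. Any random variable $\zeta\in[0,1]$ satisfies $\E e^{-\zeta}\le e^{-\E\zeta/2}$ and $\E e^{\zeta}\le e^{2\E\zeta}$. Given the first $t-1$ examples, $\ell_t$ has mean $E_t$. Successive conditioning therefore gives
\[
\E\exp\sum_t(E_t/2-\ell_t)\le1 .
\]
Next, let $\mathcal{G}_t$ be generated by the multiset of the first $t$ examples and by examples $t+1,\ldots,n$. Then $\mathcal{G}_t\subseteq\mathcal{G}_{t-1}$, and $\ell_t$ is $\mathcal{G}_{t-1}$-measurable, because $\hat f_t$ does not depend on the order of its examples. By exchangeability, $\E[\ell_t\mid\mathcal{G}_t]=L_t/t$. Conditioning in the reverse order gives
\[
\E\exp\sum_t(\ell_t-2L_t/t)\le1 .
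\]
Let $\lambda=\log(3/\delta)$. By Markov's inequality, with probability at least $1-\delta$ we have simultaneously
\[
\bar A\le672(\Lambda+\lambda),\qquad
\sum_tE_t\le2\sum_t\ell_t+2\lambda,\qquad
\sum_t\ell_t\le2\sum_t\frac{L_t}{t}+\lambda .
\]
By \eqref{eq:loo} and $t\ge k$, we also have $\sum_tL_t/t\le32\Lambda+256\bar A$. Hence $\sum_tE_t\le C(\Lambda+\lambda)$. Convexity of the squared Hellinger distance gives $H^2(\bar f,g)\le\frac1k\sum_tE_t$. The theorem follows from $H^2(s,\bar f)\le2H^2(s,g)+2H^2(\bar f,g)$.
\end{proof}

For the upper bound in Theorem~\ref{thm:rate}, take $\gamma=0$ and $N=\lceil n/d\rceil$. By \eqref{eq:sauer},
\[
\log\Pi_0(18nN^2)\le d\log(72en^3/d^3)\le Cd\log(en/d).
\]
For the implication (iii)$\Rightarrow$(i) in Theorem~\ref{thm:char}, take $\gamma=c\epsilon$ with $c$ small enough, and $N=\lceil1/\gamma\rceil$. By \eqref{eq:ahhm}, with $d=\max\{d_{c\epsilon}(\cR),1\}$, it suffices to have
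\begin{equation}\label{eq:sample}
n\ge\frac C\epsilon\left(d\log^2\frac{2d}{\epsilon}+\log\frac1\delta\right).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:pr}]
Let $f_A(\cdot|x)$ be uniform on $A(x)$, so that $s=f_{A^*}$. Let the comparator of $f_A$ be $+\infty$ if only $y$ lies in $A(x)$, $-\infty$ if only $y'$ does, and $0$ otherwise. The labels of $m$ tests are determined by the membership of $2m$ points. If $m\ge d$ tests are shattered, Sauer's lemma gives $2^m\le(2em/d)^d$. Hence $d_0\le5d$. We may assume $n\ge5d$, since otherwise the claim is trivial.

If a set has precision $a$ and recall $b$ with respect to another, their uniform distributions satisfy $h^2=1-\sqrt{ab}$. This lies between $1-(a+b)/2$ and $2-a-b$. Thus $\ell(A)\le H^2(s,f_A)\le2\ell(A)$ for every $A$. Take $\bar f$ from Theorem~\ref{thm:rate}. Let $\hat A(x)$ be a finite nonempty set whose uniform distribution minimizes the squared Hellinger distance to $\bar f(\cdot|x)$ up to $1/n$. Since $A^*(x)$ is a candidate, $\ell(\hat A)\le H^2(s,f_{\hat A})\le4H^2(s,\bar f)+2/n$.
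\end{proof}

\subsection{Lower bound}\label{sec:lower}
Both lower bounds use only slates of two responses, and follow standard arguments.

\begin{lemma}\label{lem:necessary}
Let $\gamma\in(0,1]$ and $d_\gamma(\cR)\ge d$, and let $n\le d/6-1$. There is a distribution $\cD$ on slates of two responses such that every learner has, for some $r^*\in\cR$, error greater than $\gamma^2/800$ with probability greater than $1/2$.
\end{lemma}

\begin{proof}
Take $d$ shattered tests, with prompts $x_i$, responses $y_i,y_i'$ and thresholds $b_i$. Necessarily $y_i\ne y_i'$. Let $r_\xi$ realize the labeling $\xi\in\{0,1\}^d$. Let $\mu_i$ give weight $e^{-b_i-\gamma/2}$ to $y_i$ and weight $1$ to $y_i'$, and let $\cD$ be the law of $z_i=(x_i,\mu_i)$ for uniform $i$. The log-odds of $y_i$ under $r_\xi$ exceed $\gamma/2$ if $\xi_i=1$, and are at most $-\gamma/2$ if $\xi_i=0$. So $\pi_{r_\xi}(y_i|z_i)$ is at least $\frac12+\frac\gamma{10}$ in the first case, and at most $\frac12-\frac\gamma{10}$ in the second.

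From an output $\hat\pi$ define $\hat\xi_i=\mathbf{1}[\hat\pi(y_i|z_i)>1/2]$. A wrong bit forces $h^2_{z_i}(\hat\pi,\pi_{r_\xi})\ge\gamma^2/200$. Error at most $\gamma^2/800$ therefore requires $\hat\xi$ to be within Hamming distance $d/4$ of $\xi$.

Draw $\xi$ uniformly, and condition on the training instances and on the randomness of the learner, which are independent of $\xi$. There are at most $2^n$ possible response sequences, and so at most $2^n$ possible vectors $\hat\xi$. By Hoeffding's inequality, $\xi$ is within distance $d/4$ of one of them with probability at most $2^ne^{-d/8}<1/2$.
\end{proof}

Since $d_\gamma$ is nonincreasing in $\gamma$, Lemma~\ref{lem:necessary} proves (ii)$\Rightarrow$(iii). The implication (i)$\Rightarrow$(ii) is immediate, so Theorem~\ref{thm:char} is proved. The next lemma completes the proof of Theorem~\ref{thm:rate}. Its logarithm arises as in classification with bounded noise \cite{MN06}.

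\begin{lemma}
Let $\cX=[d]\times\mathbb{N}$ and $\cY=\{0,1\}$, and let $\cR$ consist of the rewards $r_a((j,l),y)=y\,\mathbf{1}[l=a_j]\log3$ for $a\in\mathbb{N}^d$. Then $d_0(\cR)=d$, and for $n\ge d$ every learner has expected error at least $c\,d\log(en/d)/n$ for some $\cD$ and $a$.
\end{lemma}

\begin{proof}
Every nonconstant test asks whether $a_j=l$ for some $(j,l)$, or is the negation of such a test. Two tests with the same $j$ cannot be shattered, while one for each $j$ can. So $d_0=d$.

Let $L$ be the least integer with $L\ge16$ and $L\log L\ge n/d$. Then $L\le C(n/d)/\log(en/d)$. Let the prompt be uniform on $[d]\times[L]$, let the slate be the counting measure, and draw $a$ uniformly from $[L]^d$. The response at $(j,l)$ is Bernoulli$(3/4)$ if $l=a_j$, and Bernoulli$(1/2)$ otherwise. The KL divergence of the first law from the second is less than $1/7$. Let $h_0>0$ be their Hellinger distance.

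Compare the law of the sample with the law in which all responses in block $j$ are fair coins. This shows that the mutual information between $a_j$ and the sample, given the other coordinates of $a$, is at most $n/(7dL)\le(\log L)/7$. By Fano's inequality, any estimate of $a_j$ is wrong with probability at least $1-\frac17-\frac14>\frac12$.

Estimate $a_j$ by the candidate nearest to $\hat\pi$ in the metric $(\sum_{l\le L}h^2_{(j,l)})^{1/2}$. Distinct candidates are at distance $\sqrt2\,h_0$, so a wrong estimate implies $\sum_{l\le L}h^2_{(j,l)}(\hat\pi,\pi_{r_a})\ge h_0^2/2$. Summing over $j$ gives $\E H^2(\hat\pi,\pi_{r_a})\ge h_0^2/(4L)$.
\end{proof}

\section{Discussion}
A softmax policy can be learned on slates of any size as soon as it can be learned on pairs. The partition function does not affect the optimal worst-case rate, although it defeats every learner that outputs a mixture of policies from the class. Three questions remain.

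\subsection{Learning at the optimal scale}
When $d_0=\infty$, our bounds decide learnability but do not match quantitatively. For error $\epsilon$, the upper bound \eqref{eq:sample} uses the dimension at a scale of order $\epsilon$, and Lemma~\ref{lem:necessary} uses it at a scale of order $\sqrt\epsilon$. The loss occurs in Lemma~\ref{lem:fit}, since the tournament pays only $\gamma^2$. We do not know whether some learner satisfies Theorem~\ref{thm:upper} with $\gamma^2$ in place of $\gamma$.

\subsection{Learning with undefined comparisons}
When a density vanishes at both responses, our definition of a model still asks for a value of the comparator. One cannot simply label all such tests $*$. For point masses, the dimension would then be the Natarajan dimension, whose finiteness does not imply learnability \cite{BCD22}. It would be interesting to find a condition that covers both Theorem~\ref{thm:rate} and the classes of finite DS dimension.

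\subsection{Learning efficiently}
Our learner fits exponentially many subsamples and solves a minimax problem for each test instance. It is open whether the same guarantee can be obtained with polynomially many calls to natural optimization and sampling oracles for the reward class.

\section*{AI disclosure}
This paper, including its proofs, was written by Claude, an AI model made by Anthropic. It has not been independently refereed.

\begin{thebibliography}{CMMS24}
\small
\bibitem[ABCH97]{ABCH97} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM}, 1997.
\bibitem[ACSZ23]{ACSZ23} I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy. Optimal PAC bounds without uniform convergence. In \emph{FOCS}, 2023.
\bibitem[AHHM21]{AHHM21} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.
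\bibitem[BB18]{BB18} Y.~Baraud and L.~Birg\'e. Rho-estimators revisited: General theory and applications. \emph{Ann. Statist.}, 2018.
\bibitem[BBS17]{BBS17} Y.~Baraud, L.~Birg\'e, and M.~Sart. A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.}, 2017.
\bibitem[BC20]{BC20} Y.~Baraud and J.~Chen. Robust estimation of a regression function in exponential families. arXiv:2011.01657, 2020.
\bibitem[BCD+22]{BCD22} N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff. A characterization of multiclass learnability. In \emph{FOCS}, 2022.
\bibitem[BFR23]{BFR23} B.~Bilodeau, D.~J. Foster, and D.~M. Roy. Minimax rates for conditional density estimation via empirical entropy. \emph{Ann. Statist.}, 2023.
\bibitem[BHLM19]{BHLM19} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 2019.
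\bibitem[CMMS24]{CMMS24} L.~Cohen, Y.~Mansour, S.~Moran, and H.~Shao. Probably approximately precision and recall learning. arXiv:2411.13029, 2024.
\bibitem[DS14]{DS14} A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. In \emph{COLT}, 2014.
\bibitem[HMP+26]{HMP26} S.~Hanneke, F.~Mansouri, A.~F. Pour, A.~Shaeiri, and K.~Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.
\bibitem[HS26]{HS26} S.~Hanneke and A.~Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
\bibitem[HWX26]{HWX26} S.~Hanneke, H.~Wang, and M.~Xu. Towards a theory of inference-time alignment with unknown rewards. arXiv:2608.15402, 2026.
\bibitem[KS94]{KS94} M.~J. Kearns and R.~E. Schapire. Efficient distribution-free learning of probabilistic concepts. \emph{J. Comput. Syst. Sci.}, 1994.
\bibitem[LB24]{LB24} T.~Lechner and S.~Ben-David. Inherent limitations of dimensions for characterizing learnability of distribution classes. In \emph{COLT}, 2024.
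\bibitem[LRS15]{LRS15} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015.
\bibitem[Luc59]{Luc59} R.~D. Luce. \emph{Individual Choice Behavior}. Wiley, 1959.
\bibitem[LZS+26]{LZS26} X.~Li, L.~Zhao, D.~Shi, J.~Jiang, J.~Gao, and A.~Han. Alignment modulo prompt baselines: Learning best-of-$k$ selection from one reward bit. arXiv:2612.26595, 2026.
\bibitem[MC18]{MC18} Z.~Ma and M.~Collins. Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. In \emph{EMNLP}, 2018.
\bibitem[McF74]{McF74} D.~McFadden. Conditional logit analysis of qualitative choice behavior. In \emph{Frontiers in Econometrics}, 1974.
\bibitem[MN06]{MN06} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.}, 2006.
\bibitem[Mon26]{Mon26} O.~Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
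\bibitem[RSM+23]{RSM23} R.~Rafailov, A.~Sharma, E.~Mitchell, S.~Ermon, C.~D. Manning, and C.~Finn. Direct preference optimization: Your language model is secretly a reward model. In \emph{NeurIPS}, 2023.
\bibitem[Sau72]{Sau72} N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A}, 1972.
\end{thebibliography}

\end{document}
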